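\documentclass[twoside,11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\cfa}{\mathbf{a}}
\newcommand{\cfb}{\mathbf{b}}
\newcommand{\cX}{{\cal X}}
\newcommand{\1}{{\mathbf{1}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$ \medskip}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf Decision rules for marked point process models\\[.05in] with inhibited births}\\[.2in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract} \noindent
We consider discounted harvesting of a planar marked point pattern in which
retained points inhibit births. Charging each point a rent for the births it
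prevents yields a thinning rule and an additive reward formula. Both are exact
when no birth can be inhibited by two points at once; this contains Van
Lieshout's theorem on Poisson births and logistic growth. In her hard core
model, the rule earns at least a fifth of the optimal reward at every intensity,
computing the optimum is NP-hard, and for large marks the optimal policy is a
French thinning whose level depends on the surrounding pattern. We then let the
mean number $\rho$ of births per exclusion disc be small. Assuming an empty
initial state, bounded pair correlation, a regular mark density, growth that
makes waiting worthwhile and a window not dominated by its edge, the relative
loss is of exact order $\rho^2$ for the Poisson threshold and $\rho^3$ for the
rent rule, and no rule that ignores the neighbours of a point has a smaller
order. If very small marks are rare, a minimum cut rule loses only $O(\rho^4)$.
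\end{abstract}

\noindent 2020 Mathematics Subject Classification: 60G55, 90C40.

\section{Introduction}
\label{S:intro}

In a Markov decision process \cite{BertShre78,Pute94}, a controller observes a
state $X_i$ at each epoch $i \in \oN_0$, chooses an action $Y_i$ and collects a
reward $r(X_i,Y_i)$. The state and action together determine the law of the next
state. A policy $\phi$ prescribes the actions, possibly at random and in the
light of the whole past. For a discount factor $0 \leq \alpha < 1$, its quality
is measured by
\begin{equation}
\label{e:value}
v^\phi(\xx) = \EE^\phi \left[ \sum_{i=0}^\infty \alpha^i r(X_i,Y_i)
\,\Big|\, X_0 = \xx \right],
\end{equation}
and one looks for policies that attain or approach $v^* = \sup_\phi v^\phi$.

Motivated by forestry, Van Lieshout \cite{Lies24} took the states to be marked
point patterns, the actions to be thinnings and the reward to be the harvested
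mark sum. Her Theorem~1 treats Poisson births, independent deaths and logistic
growth. It gives $v^*$ as a constant plus a sum over the points, and shows that
French thinning, the removal of all points whose mark has reached a fixed level,
is optimal. In that model the points do not interact. For births that must keep
a hard core distance from the retained points, her Theorem~2 gives upper and
lower bounds. These differ at first order in the mean number $\rho$ of births
per exclusion disc, and they leave open whether French thinning remains optimal
and how much is lost by using it. We know of no later work on these questions.
Related problems are the control of the Ising model \cite{Jongetal25} and the
static optimisation of stationary markings \cite{BlasHirs20}.

Our aim is to extend the first theorem of \cite{Lies24} to inhibited births and
to determine how much of it survives under a hard core. We let every retained
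point pay a rent for the births it prevents. The idea of a land rent goes back
to Faustmann \cite{Faus49} and has been applied to single trees in
\cite{Hartetal10,KostFuch22}. Additive approximations with recursively defined
prices give constant factor guarantees in revenue management
\cite{Maetal20,Rusmetal20}. In particular, Baek and Ma \cite{BaekMa19} obtain a
fraction $1/(\kappa+1)$ of the clairvoyant reward for online selection in a
finite conflict graph whose neighbourhoods contain at most $\kappa$ independent
vertices. Our constant factor bound, which compares with the optimal policy, is
an adaptation of this line of argument. The structural results and the sharp
error rates need a different tool, an estimate of the exact marginal value of a
point. It is in the spirit of the cavity recursions of \cite{Gamaetal14}, and we
combine it with the observation, familiar from \cite{Fara11}, that a good
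approximation errs only on decisions that are nearly tied.

The paper is organised as follows. Section~\ref{S:general} allows any birth
process with finite mean, random growth, and soft or asymmetric inhibition. If
at most $\kappa$ points can inhibit the same birth, the rent rule is within a
factor $\kappa$ of the optimum; the case $\kappa = 1$ includes
\cite[Theorem~1]{Lies24}. Section~\ref{S:hardcore} is devoted to the hard core
model with logistic growth. There $\kappa = 5$, and computing $v^*$ is NP-hard.
We describe the optimal policy for large marks and characterise, for windows
that are not too thin, when a rule based on the mark alone is optimal. Our main
result, Theorem~\ref{t:sparse}, concerns sparse births and an empty initial
state. Under regularity conditions, it shows that the rent rule lowers the
relative loss from order $\rho^2$ to order $\rho^3$ and that this is the best
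order for rules that look at one point at a time. If very small marks are rare,
a French thinning at an explicit level attains this order too, and a rule that
takes the neighbours into account loses only $O(\rho^4)$. The last section lists
some open problems.

\section{Marked point process models with inhibited births}
\label{S:general}

\subsection{Definition of the model}

Let $W \subset \oR^2$ be compact with area $|W| > 0$, let $K > 0$ and put
$S = W \times [0,K]$. Throughout, $z = (x,m)$ denotes a point of $S$. The state
space $\cX$ consists of the finite point patterns on $S$, multiple points being
allowed. We write $n(\xx)$ for the number of points of $\xx$ and $+$ for
superposition. An action in state $\xx$ is the pattern $\cfa \subset \xx$ of
retained points, and it earns
\[
r(\xx,\cfa) = \sum_{z \in \xx \setminus \cfa} m .
\]
The price $R$ of \cite{Lies24} only scales the rewards and is set to one.

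The dynamics are specified by a substochastic kernel $P$ on $S$, a point process
on $S$ with finite intensity measure $\mu$, and a measurable function
$h: S \times S \to [0,1]$. After action $\cfa$, the next state $X$ is formed by
the following steps, all random choices being independent:
\begin{itemize}
\item each $z \in \cfa$ is replaced by a successor drawn from $P(z,\cdot)$, or
dies with the remaining probability;
\item a fresh copy of the point process is drawn; we call it a cohort and its
points candidates;
\item each $z \in \cfa$ suppresses each candidate $y$ with probability $h(z,y)$,
and the candidates that are not suppressed are born.
\end{itemize}
We write $Pf(z) = \int f(y) P(z,dy)$, $\mu(f) = \int f d\mu$ and
$t^+ = \max\{t,0\}$. The dynamic programming iterates are $v_0 = 0$ and
$v_{n+1}(\xx) = \max_{\cfa \subset \xx} \{ r(\xx,\cfa) + \alpha \EE[v_n(X) \mid \cfa] \}$.

\begin{res}
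\label{L:telescope}
The function $v^*$ is bounded by a multiple of $1 + n(\xx)$, is the limit of the
$v_n$, and satisfies
\begin{equation}
\label{e:Bellman}
v^*(\xx) = \sum_{z \in \xx} m + \max_{\cfa \subset \xx} F(\cfa), \qquad
F(\cfa) = \alpha \EE[ v^*(X) \mid \cfa ] - \sum_{z \in \cfa} m .
\end{equation}
For every policy $\phi$ and every measurable $f$ such that $|f(\xx)|$ is bounded
by a multiple of $1 + n(\xx)$,
\begin{equation}
\label{e:telescope}
v^\phi(\xx) = f(\xx) + \EE^\phi_\xx \sum_{i=0}^\infty \alpha^i
\left\{ r(X_i,Y_i) + \alpha \EE[ f(X) \mid Y_i ] - f(X_i) \right\}.
\end{equation}
\end{res}

\begin{proof}
Under any policy, $\EE n(X_i) \leq n(\xx) + i \mu(S)$. The epochs from $n$
onwards therefore contribute at most
$K \sum_{i \geq n} \alpha^i (n(\xx) + i\mu(S))$ to (\ref{e:value}). By backward
induction, $v_n$ is the optimal reward over $n$ epochs. This proves the bound
and the convergence. As the action sets are finite, (\ref{e:Bellman}) follows by
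dominated convergence. The series in (\ref{e:telescope}) is absolutely
integrable, and the expectations of its terms in $f$ telescope to $-f(\xx)$.
\end{proof}

With $f = v^*$, the lemma gives
\begin{equation}
\label{e:loss}
v^*(\xx) - v^\phi(\xx) = \EE^\phi_\xx \sum_{i=0}^\infty \alpha^i \ell(X_i,Y_i),
\qquad \ell(\xx,\cfa) = \max_{\cfb \subset \xx} F(\cfb) - F(\cfa) \geq 0 .
\end{equation}
Thus the optimal actions are the maximisers of $F$.

\subsection{Optimal policy and reward}

Let $\hat s$ be the unique bounded solution of
$\hat s(z) = \max\{ m, \alpha P \hat s(z) \}$, the value of a point that
inhibits nothing. Put $\hat G(z) = \alpha P \hat s(z) - m$, so that
$\hat s = m + \hat G^+ \leq K$. Define the marginal value of $z$ and the
advantage of retaining it by
\[
D(z,\xx) = v^*(\xx + z) - v^*(\xx), \qquad A(z,\cfa) = F(\cfa + z) - F(\cfa).
\]
The maximum of $F$ over the subsets of $\xx + z$ equals
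$\max_{\cfa \subset \xx} \{ F(\cfa) + A(z,\cfa)^+ \}$. Hence
\begin{equation}
\label{e:sandwich}
\min_{\cfa \subset \xx} A(z,\cfa)^+ \leq D(z,\xx) - m \leq
\max_{\cfa \subset \xx} A(z,\cfa)^+ .
\end{equation}
To express $A$ in terms of $D$, couple the transitions from $\cfa$ and
$\cfa + z$. Let $X^\circ$ consist of the successors of $\cfa$ and the candidates
suppressed by no point of $\cfa + z$, and let $B^\circ$ consist of the
candidates suppressed by $z$ only. The next state is $X^\circ + B^\circ$ under
$\cfa$, and $X^\circ$ plus the successor of $z$, if any, under $\cfa + z$. So
\begin{equation}
\label{e:coupling}
A(z,\cfa) = \alpha \int \EE D(y,X^\circ) \, P(z,dy)
- \alpha \EE \left[ v^*(X^\circ + B^\circ) - v^*(X^\circ) \right] - m .
\end{equation}
The difference in square brackets is a sum of $n(B^\circ)$ marginal values, one
for each point of $B^\circ$.

\begin{res}
\label{L:marginal}
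For all $z$, $\xx$ and $\cfa$, we have $m \leq D(z,\xx) \leq \hat s(z)$ and
$A(z,\cfa) \leq \hat G(z)$.
\end{res}

\begin{proof}
Define $F_n$, $D_n$ and $A_n$ with $v_n$ in place of $v^*$. If
$0 \leq D_n \leq \hat s$, as is true for $n = 0$, then (\ref{e:coupling}) for
$v_n$ gives $A_n \leq \hat G$. Inequality (\ref{e:sandwich}) holds for the pair
$A_n$, $D_{n+1}$, so $m \leq D_{n+1} \leq m + \hat G^+ = \hat s$. Now let
$n \to \infty$.
\end{proof}

Equation (\ref{e:coupling}) suggests replacing $D(z,\xx)$ by a function $s(z)$
that solves the rent equation
\begin{equation}
\label{e:rent}
s(z) = \max\{ m, \alpha P s(z) - c(z) \}, \qquad
c(z) = \alpha \int_S h(z,y) s(y) \, d\mu(y).
\end{equation}

\begin{res}
\label{L:rent}
Equation (\ref{e:rent}) has a bounded measurable solution, and every such
solution satisfies $m \leq s \leq \hat s$. If
$\alpha \sup_z \{ P(z,S) + \int h(z,y) d\mu(y) \} < 1$, the solution is unique
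and can be found by iteration.
\end{res}

\begin{proof}
For a fixed measurable $c \geq 0$, the map $s \mapsto \max\{m, \alpha P s - c\}$
is a monotone contraction in the supremum norm. Its fixed point $s_c$ decreases
in $c$, so $m \leq s_c \leq \hat s$, and $s_c$ lies within $\alpha^n K$ of the
$n$-th iterate started at zero.

For $f$ in the closed convex set ${\cal C} = \{ f \in L^2(\mu): 0 \leq f \leq K\}$,
put $c_f(z) = \alpha \int h(z,y) f(y) d\mu(y)$ and $\Phi(f) = s_{c_f}$. If
$f_k \to f$ weakly, then $c_{f_k} \to c_f$ pointwise. By dominated convergence
each iterate converges pointwise. Hence $\Phi(f_k) \to \Phi(f)$ pointwise and in
$L^2(\mu)$. Since ${\cal C}$ is weakly sequentially compact,
$\Phi: {\cal C} \to {\cal C}$ is continuous with relatively compact range. By
Schauder's theorem it has a fixed point $f$, and $s_{c_f}$ solves (\ref{e:rent})
everywhere. Under the last condition, the right hand side of (\ref{e:rent}) is
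itself a contraction.
\end{proof}

Fix a solution $s$ and put $G(z) = \alpha P s(z) - c(z) - m$, so that
$s = m + G^+$. Define
\begin{align*}
u(\xx) &= \sum_{z \in \xx} s(z) + \frac{\alpha}{1-\alpha} \, \mu(s), \\
\Omega(\cfa) &= \alpha \int_S s(y) \Big\{ \prod_{z \in \cfa} (1 - h(z,y)) - 1
+ \sum_{z \in \cfa} h(z,y) \Big\} d\mu(y), \\
\tilde F(\cfa) &= \sum_{z \in \cfa} G(z) + \Omega(\cfa).
\end{align*}
The term $\Omega$ refunds the rent that is charged more than once for the same
birth. The {\em rent rule\/} $\phi_s$ retains $z$ if and only if $G(z) > 0$. The
{\em shared rent rule\/} $\psi_s$ retains a measurably chosen maximiser of
$\tilde F$ over the subsets of the current state.

We say that the overlap from $\xx$ is at most $\kappa \in \{1,2,\dots\}$ if,
under every policy started in $\xx$, almost surely each $X_i$ contains for each
$y \in S$ at most $\kappa$ points $z$ with $h(z,y) > 0$. Finally, $Z_i$ denotes
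the pattern retained at epoch $i$ when the process starts in $\xx$, $h$ is
replaced by zero, and exactly the points with $\hat G > 0$ are retained.

\begin{thm}
\label{t:general}
For every $\xx \in \cX$, $0 \leq \alpha < 1$ and $\phi \in \{ \phi_s, \psi_s \}$,
\begin{equation}
\label{e:bounds}
u(\xx) \leq v^\phi(\xx) \leq v^*(\xx) \leq
u(\xx) + \sum_{i=0}^\infty \alpha^i \EE \, \Omega(Z_i).
\end{equation}
If the overlap from $\xx$ is at most $\kappa$, then also
\[
v^*(\xx) \leq u(\xx) + (\kappa - 1) u(\emptyset) \leq \kappa \, u(\xx).
\]
In particular, if $\kappa = 1$, then $v^*(\xx) = u(\xx)$ and the rent rule is
optimal.
\end{thm}

\begin{proof}
The function $\prod_j (1 - t_j) - 1 + \sum_j t_j$ on $[0,1]^n$ is non-decreasing
in each variable and vanishes at the origin. It equals $k - 1$ when $k \geq 1$
variables are one and the others zero. Thus $\Omega$ is non-negative and
increasing, and $\Omega(Y_i) \leq (\kappa - 1) \alpha \mu(s)$ when the overlap is
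at most $\kappa$.

By Campbell's formula,
\begin{align*}
\alpha \EE \Big[ \sum_{y \in X} s(y) \,\Big|\, \cfa \Big]
&= \sum_{z \in \cfa} \alpha P s(z)
+ \alpha \int_S s(y) \prod_{z \in \cfa} (1 - h(z,y)) \, d\mu(y) \\
&= \sum_{z \in \cfa} \{ \alpha P s(z) - c(z) \} + \Omega(\cfa) + \alpha \mu(s).
\end{align*}
Consequently,
\begin{equation}
\label{e:residual}
r(\xx,\cfa) + \alpha \EE[ u(X) \mid \cfa ] - u(\xx)
= \tilde F(\cfa) - \sum_{z \in \xx} G(z)^+ \leq \Omega(\cfa).
\end{equation}
Equality holds for the action of $\phi_s$. The left hand side is therefore
non-negative for $\phi_s$, and so also for $\psi_s$. Now (\ref{e:telescope})
with $f = u$ gives the lower bound. It also shows that every policy satisfies
$v^\phi \leq u + \EE^\phi \sum_i \alpha^i \Omega(Y_i)$, which yields the bound
in terms of $\kappa$.

By Lemma~\ref{L:marginal}, deleting points with $\hat G \leq 0$ from an action
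does not decrease $F$. Hence some optimal policy retains only points with
$\hat G > 0$. Run it with the same candidates and life histories as $(Z_i)$.
Then $Y_i \subset Z_i$ by induction, and the upper bound in (\ref{e:bounds})
follows because $\Omega$ is increasing.
\end{proof}

The exact case includes models with interaction. For instance, let $W$ be
divided into plots, let points stay in place and suppress the births in their
own plot, and let the initial state and each cohort have at most one point per
plot.

To recover the result of \cite{Lies24}, let each point die with probability
$p_d \in (0,1)$ and otherwise grow to $z^+ = (x,g(m))$. Here $g = g^{(1)}$ is the
logistic map with rate $\lambda > 0$, whose iterates are
\[
g^{(n)}(m) = \frac{K m}{m + (K - m) e^{-\lambda n}} .
\]
Put
\begin{equation}
\label{e:d}
\gamma = \alpha (1 - p_d), \qquad \Delta(m) = \gamma g(m) - m, \qquad
d = K \, \frac{ (\gamma - e^{-\lambda})^+ }{1 - e^{-\lambda}} .
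\end{equation}
The function $\Delta$ is positive on $(0,d)$, zero at $0$ and $d$, and negative
on $(d,K]$. Furthermore, $g(m) \geq m$,
$\hat s(m) = \sup_{n \geq 0} \gamma^n g^{(n)}(m)$ and
$\hat G(m) = \sup_{n \geq 1} \sum_{k < n} \gamma^k \Delta(g^{(k)}(m))$. It
follows that
\begin{equation}
\label{e:Ghat}
\hat G(m) > 0 \Leftrightarrow 0 < m < d, \qquad
\hat G(m) = \Delta(m) \ \mbox{ if } g(m) \geq d .
\end{equation}

\begin{cor}
For $h = 0$, logistic growth and any birth process with finite intensity measure
$\mu$, French thinning at level $d$ is optimal and
$v^*(\xx) = \sum_{z \in \xx} \hat s(m) + \alpha \mu(\hat s)/(1 - \alpha)$.
\end{cor}

Indeed, $\kappa = 1$ and $s = \hat s$, and it is immaterial what is done with
points of mark zero. For Poisson births this is \cite[Theorem~1]{Lies24}, with
the supremum that defines the threshold there evaluated in closed form.

\section{Hard core models with logistic growth}
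\label{S:hardcore}

We keep the deaths and logistic growth just described and turn to the model of
\cite[Section~3]{Lies24}. Let $\cX_K$ be the set of patterns whose locations are
more than $K$ apart. A cohort takes values in $\cX_K$, has constant intensity
$\beta > 0$ on $W$, and is independently marked according to a law $\nu$ with
mean $\bar m > 0$. A retained point at $x$ suppresses precisely the candidates
in the closed disc $b(x,K)$. The set $\cX_K$ is invariant under these dynamics.
Write
\[
\rho = \pi K^2 \beta, \qquad U(\cfa) = \bigcup_{z \in \cfa} b(x,K), \qquad
\bar s(w) = \int s(w,l) \, d\nu(l) \in [\bar m, K],
\]
and let $N_\cfa(w)$ be the number of points of $\cfa$ in $b(w,K)$. Then
\[
c(x) = \alpha \beta \int_{b(x,K) \cap W} \bar s(w) \, dw \leq \rho K, \qquad
\Omega(\cfa) = \alpha \beta \int_W \bar s(w) (N_\cfa(w) - 1)^+ dw .
\]
Since the rent does not depend on the mark,
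\begin{equation}
\label{e:G}
G(z) = \sup_{n \geq 1} \Big\{ \gamma^n g^{(n)}(m)
- c(x) \frac{1 - \gamma^n}{1 - \gamma} \Big\} - m, \qquad
0 \leq \hat s - s \leq \frac{c}{1 - \gamma} .
\end{equation}
By Lemma~\ref{L:rent}, $s$ is unique when $\rho \leq p_d$. The shared rent rule
maximises
\begin{equation}
\label{e:cut}
\tilde F(\cfa) = \sum_{z \in \cfa} \{ \gamma s(z^+) - m \}
- \alpha \beta \int_{U(\cfa) \cap W} \bar s(w) \, dw .
\end{equation}
The discs around the current points divide $W$ into cells. Each point brings a
profit and requires the cells of its disc, and each cell is paid for only once.
This is the selection problem of Rhys \cite{Rhys70}, which is solved by a single
minimum cut computation.

Some results require that, for a constant $\Lambda \geq 1$, the locations in a
cohort have a second order product density with
\begin{equation}
\label{e:pair}
\beta^{(2)}(x,w) \leq \Lambda \beta^2, \qquad x, w \in W.
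\end{equation}
For example, a stationary Mat\'ern II process \cite{Mate86} observed in $W$ is a
thinning of a Poisson process with intensity $-\log(1-\rho)/(\pi K^2)$, so one
may take $\Lambda = \rho^{-2} \log^2(1 - \rho)$. We also need the measure
\[
\tau(I) = \sum_{n=0}^\infty (1 - p_d)^n \, \nu\{ m: g^{(n)}(m) \in I \}
\leq 1/p_d,
\]
the mean time for which an unharvested point has its mark in $I$.

\subsection{Bounds for the optimal discounted total expected reward}

\begin{thm}
\label{t:bounds}
In the hard core model, let $\phi \in \{ \phi_s, \psi_s \}$.
\begin{itemize}
\item[(a)] For all parameter values and all $\xx \in \cX_K$,
$u(\xx) \leq v^\phi(\xx) \leq v^*(\xx) \leq 5 u(\xx)$. There are models and
states for which $v^*(\xx)/v^{\phi_s}(\xx)$ is arbitrarily close to five.
\item[(b)] Under (\ref{e:pair}),
$v^*(\emptyset) \leq \{ 1 + \frac12 \Lambda \rho^2 \tau((0,d))^2 \} \, u(\emptyset)$.
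\end{itemize}
\end{thm}

\begin{proof}
Among six points in a disc of radius $K$, either one is the centre or two
subtend an angle of at most $\pi/3$ there. In both cases two points are at most
$K$ apart. Thus Theorem~\ref{t:general} applies with $\kappa = 5$.

For sharpness, fix parameters with $\gamma e^\lambda > 1$. Let $W$ be the union
of $b(0,K/20)$ and the vertices of a regular pentagon with centre $0$ and
circumradius $0.9K$; its sides are longer than $K$. Let a cohort be one uniform
point of the disc, with mark $m_0$. The rent is then the constant
$c = \alpha s(m_0)$. As $m_0 \downarrow 0$,
$\gamma^n g^{(n)}(m_0)/m_0 \to (\gamma e^\lambda)^n$ for each $n$. Hence
$\hat s(m_0)/m_0 \to \infty$ and, by (\ref{e:G}), $c/m_0 \to \infty$. In
particular $G(m_0) > 0 > G(0)$ for small $m_0$. The function $G$ is continuous,
because $s$ is a uniform limit of continuous iterates, so it has a zero
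$m_1 \in (0,m_0)$. The supremum in (\ref{e:G}) at $m_1$ is attained at some $n$,
and $n \to \infty$ because $(\gamma e^\lambda)^n m_0 \geq \gamma^n g^{(n)}(m_1) \geq c$.
Let $\xx$ consist of the five vertices with mark $m_1$. Harvesting them after
$n$ epochs shows that $v^*(\xx) \geq 5c(1 - \gamma^n)/(1 - \gamma)$. The rent
rule removes them at once and never holds two points afterwards. By
(\ref{e:residual}), it earns $u(\xx) = 5 m_1 + c/(1 - \alpha)$. The limit
inferior of the ratio is at least $5(1 - \alpha)/(1 - \gamma)$, which tends to
five as $p_d \downarrow 0$.

For (b), let $N = N_{Z_i}(w)$ and let $\tau_n$ be the $n$-th term of the series
for $\tau((0,d))$. By (\ref{e:Ghat}) and (\ref{e:pair}), the contribution to $N$
of the cohort of age $n$ has mean at most $\rho \tau_n$ and second factorial
moment at most $\Lambda \rho^2 \tau_n^2$. Since cohorts are independent,
\[
\EE (N - 1)^+ \leq \tfrac12 \EE N(N-1) \leq \tfrac12 \Lambda \rho^2 \tau((0,d))^2 .
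\]
Insert this in (\ref{e:bounds}).
\end{proof}

The infinite horizon lower bound of \cite{Lies24} results from charging the
larger rent $\alpha K \beta |b(x,K) \cap W|$, so it never exceeds $u$. The upper
bound there charges no rent. As an illustration of (b), take the values
$K = 0.1$, $\lambda = 2$, $p_d = 0.05$ and $\alpha = 0.9$ used in \cite{Lies24},
with Mat\'ern II births and the Beta$(2,20)$ law scaled to $[0,K]$ for $\nu$.
Then $\tau((0,d)) \approx 2.45$, and our bounds on $v^*(\emptyset)$ differ by
less than $0.4\%$ for $\beta = 1$ and less than $7\%$ for $\beta = 4.3$.

The next result indicates why one has to settle for bounds. It relies on the
following theorem \cite{Claretal90}: given $n$ points in the plane with rational
coordinates, it is NP-hard to find the largest number $\iota$ of them whose
mutual distances all exceed one.

\begin{prop}
It is NP-hard to compute $v^*(\emptyset)$ to a prescribed number of digits, even
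if $W$ is a finite union of squares, a cohort is one uniform point with a fixed
mark, $e^\lambda = 4$, and all other data are rational.
\end{prop}

\begin{proof}
Choose a rational $K$ slightly larger than one and disjoint congruent squares of
diameter less than $K$ centred at the $n$ points. Do this in such a way that
locations in different squares are within distance $K$ exactly when the centres
are within distance one; polynomially many digits suffice. Let $W$ be the union
of the squares. Put $T = n^4$, $\alpha = 1 - n^{-3}$, $p_d = n^{-7}$ and
$V = \alpha^{2T} K$, and let the birth mark be $K/(1 + 4^{2T})$.

A point born at epoch $i \geq 1$ and harvested at age $j$ yields
\[
\alpha^{i+j} K / (1 + 4^{2T - j}) \leq \alpha^i V \min\{ 1, 2^{j - 2T} \}.
\]
The points with $i \leq T \leq j$ all belong to $X_T$, so there are at most
$\iota$ of them. Those with $i \leq T$ and $j < T$ yield at most $T 2^{-T} V$
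together, and those with $i > T$ at most $n^3 e^{-n} V$.

Conversely, select $\iota$ squares whose centres are more than one apart. Retain
only the first arrival in each of them, and harvest it at age $2T + n$. The
waiting time for that arrival has mean $n$, so each square yields on average at
least
\[
V (1 - n^{-2}) \, \alpha^n (1 - p_d)^{2T + n} / (1 + 4^{-n}) = V (1 - O(n^{-2})).
\]
Hence $v^*(\emptyset)/V = \iota + O(1/n)$, which determines $\iota$ for large $n$.
\end{proof}

\subsection{The form of the optimal policy}

If $\gamma \leq e^{-\lambda}$, then $\hat G \leq 0$, and by
Lemma~\ref{L:marginal} it is optimal to remove all points at every epoch. We
call this clear felling. From now on, assume that $\gamma > e^{-\lambda}$. Then
$\Delta$ is strictly concave and attains its maximum
\[
\Delta^\circ = K \, \frac{ (\sqrt{\gamma} - e^{-\lambda/2})^2 }{1 - e^{-\lambda}}
\]
at a unique $m^\circ \in (0,d)$. The pattern $B^\circ$ in (\ref{e:coupling})
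consists of the candidates in
$E(x,\cfa) = (b(x,K) \cap W) \setminus U(\cfa)$. Lemma~\ref{L:marginal} thus gives
\begin{equation}
\label{e:Abounds}
\Delta(m) - \beta K |E(x,\cfa)| \leq A(z,\cfa) \leq
\hat G(m) - \alpha \beta \bar m |E(x,\cfa)| .
\end{equation}

\begin{thm}
\label{t:form}
Consider the hard core model with $\gamma > e^{-\lambda}$.
\begin{itemize}
\item[(a)] For each $\xx \in \cX_K$ and $x \in W \setminus U(\xx)$, there is a
level $d(x,\xx) \in [m^\circ, d]$ with the following property. In state
$\xx + (x,m)$, every optimal action removes $(x,m)$ if $m > d(x,\xx)$, and
retains it if $m^\circ \leq m < d(x,\xx)$ or $\Delta(m) > \rho K$.
\item[(b)] Suppose that $W$ contains a closed disc of radius $2K$, and let
$M \subset [0,K]$ be a Borel set. The rule that retains exactly the points with
mark in $M$ is optimal from every state in $\cX_K$ if and only if $M$ is empty and
\begin{equation}
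\label{e:clear}
\Delta^\circ \, n(\cfa) \leq \alpha \beta \bar m \, |U(\cfa) \cap W|
\quad \mbox{for all } \cfa \in \cX_K .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $z = (x,m)$ and $z' = (x,m')$ with $m^\circ \leq m < m'$. We claim that
$v_n(\xx + z') - v_n(\xx + z) \leq m' - m$ for all such pairs and all $\xx$. This
is trivial for $n = 0$. Suppose it holds for $n$. Since $z$ and $z'$ suppress the
same candidates and $g(m) \geq m^\circ$,
\begin{equation}
\label{e:mono}
F_n(\cfa + z') - F_n(\cfa + z) \leq \gamma \{ g(m') - g(m) \} - (m' - m)
= \Delta(m') - \Delta(m) < 0 .
\end{equation}
The maximum of $F_n$ over the subsets of $\xx + z'$ is therefore at most that
over the subsets of $\xx + z$, which is the claim for $n + 1$. In the limit,
(\ref{e:mono}) holds for $F$. Thus
\[
H(m) = \max_{\cfa \subset \xx} F(\cfa + (x,m)) - \max_{\cfa \subset \xx} F(\cfa)
\]
is strictly decreasing on $[m^\circ,K]$. All optimal actions retain the point if
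$H(m) > 0$ and remove it if $H(m) < 0$. By (\ref{e:Abounds}), $H(m) \leq 0$ for
$m \geq d$, and $H(m) > 0$ if $\Delta(m) > \rho K$. Take for $d(x,\xx)$ the
supremum of $\{ m^\circ \} \cup \{ m \geq m^\circ: H(m) > 0 \}$.

(b) Suppose that the rule is optimal and $M \neq \emptyset$. By (\ref{e:loss}),
its action maximises $F$ in every state of $\cX_K$. Choose $x$ with
$b(x,2K) \subset W$. For $0 < t < K$, let $\cfa_t$ consist of the vertices of a
regular hexagon with centre $x$ and circumradius $K + t$, with marks in $M$. A
location at distance $a \in (0,K]$ from $x$ has squared distance at most
$a^2 + K^2 - \sqrt3 \, aK < K^2$ to the nearest vertex of the limiting hexagon
$t = 0$. Hence $|E(x,\cfa_t)| \to 0$ as $t \downarrow 0$. For any
$m \in (0,d)$, (\ref{e:Abounds}) gives $A((x,m),\cfa_t) > 0$ for small $t$.
Optimality in the state $\cfa_t + (x,m) \in \cX_K$ forces $m \in M$. On the other
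hand, for $m < d$ close to $d$, (\ref{e:Ghat}) and (\ref{e:Abounds}) give
$A((x,m),\emptyset) \leq \Delta(m) - \alpha \rho \bar m < 0$. Then
$m \notin M$, a contradiction.

It remains to consider clear felling, whose reward is
$f(\xx) = \sum_{z \in \xx} m + \alpha \beta \bar m |W|/(1 - \alpha)$. For this
$f$, the expression in braces in (\ref{e:telescope}) equals
$\sum_{z \in Y_i} \Delta(m) - \alpha \beta \bar m |U(Y_i) \cap W|$. Under
(\ref{e:clear}) it is never positive, so clear felling is optimal. If
(\ref{e:clear}) fails for $\cfa$, give all points of $\cfa$ the mark $m^\circ$
and start there. Retaining them once and clear felling afterwards earns more
than $f(\cfa)$.
\end{proof}

In particular, under the conditions of (b), no French thinning at a fixed level
is optimal when $\alpha \rho \bar m < \Delta^\circ$, however small $\rho$ may be.
The next subsection measures the loss.

\subsection{Sharp error rates for sparse births}

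Call a policy {\em pointwise\/} if there are measurable functions
$q_i: S \to [0,1]$ such that, given the history, each $z \in X_i$ is retained
with probability $q_i(z)$. This class contains the rent rule, French and German
thinning, and their randomised, location dependent and time dependent versions.
Define the relative loss, the eroded window and its area fraction by
\[
L(\phi) = 1 - \frac{v^\phi(\emptyset)}{v^*(\emptyset)}, \qquad
W_\ominus = \{ x: b(x,2K) \subset W \}, \qquad \omega = \frac{|W_\ominus|}{|W|} .
\]
Finally, put $\hat c(x) = \alpha \beta |b(x,K) \cap W| \int \hat s \, d\nu$. When
$\rho K < \Delta^\circ$, the larger root of $\Delta(m) = \hat c(x)$ is
\begin{equation}
\label{e:level}
\hat d(x) = \frac12 \left\{ d - \hat c(x) +
\sqrt{ (d - \hat c(x))^2 - \frac{4 K \hat c(x)}{e^\lambda - 1} } \right\}.
\end{equation}

\begin{thm}
\label{t:sparse}
Fix $K$, $\lambda$, $p_d$, $\Lambda$, a number $\alpha_0 < 1$ with
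$\alpha_0 (1 - p_d) > e^{-\lambda}$, and a law $\nu$ with a bounded density that
is continuous and positive on $(0,K)$. There are $\rho_0, C_1, C_2 > 0$,
depending on these data only, such that the following holds for all
$\alpha \in [\alpha_0,1)$, all $W$ and all hard core birth processes that satisfy
(\ref{e:pair}) and $\rho \leq \rho_0$.
\begin{itemize}
\item[(a)] French thinning at the Poisson level $d$ has
$C_1 \omega \rho^2 \leq L \leq C_2 \rho^2$.
\item[(b)] The rent rule has $L(\phi_s) \leq C_2 \rho^3$.
\item[(c)] Every pointwise policy $\phi$ has $L(\phi) \geq C_1 \omega \rho^3$.
\item[(d)] If moreover $\nu([0,t]) = O(t^2)$ as $t \downarrow 0$, then French
thinning at level $\hat d(x)$ has $L \leq C_2 \rho^3$, and the shared rent rule
has $L(\psi_s) \leq C_2 \rho^4$.
\end{itemize}
\end{thm}

All conditions on $\nu$ are met by the scaled Beta$(2,20)$ law. The proof rests
on a comparison of the exact advantage $A$ with $G$ and with
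\[
\tilde A(z,\cfa) = \tilde F(\cfa + z) - \tilde F(\cfa)
= \gamma s(z^+) - \alpha \beta \int_{E(x,\cfa)} \bar s(w) \, dw - m .
\]
Say that $z$ is isolated from $\cfa$ if no point of $\cfa$ lies in $b(x,2K)$. In
that case $\tilde A(z,\cfa) = G(z)$. A point of a state is called isolated if it
is isolated from the other points, and crowded otherwise. Put
\[
\eps = \rho K / p_d, \qquad \eps' = 4 \rho \eps / p_d .
\]

\begin{res}
\label{L:approx}
For all $z$ and $\cfa$, both $|A(z,\cfa) - G(z)|$ and
$|A(z,\cfa) - \tilde A(z,\cfa)|$ are at most $\eps$. If $g(m) \geq d$ or $z$ is
isolated from $\cfa$, then $|A(z,\cfa) - \tilde A(z,\cfa)| \leq \eps'$.
\end{res}

\begin{proof}
Let $\delta = \sup_{z,\xx} |D(z,\xx) - s(z)| \leq K$. In each of $A$, $\tilde A$
and $G$, the term that accounts for suppressed births lies in $[0,\rho K]$. By
(\ref{e:coupling}), both differences are thus at most $\gamma \delta + \rho K$.
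Since $s = m + G^+$, (\ref{e:sandwich}) implies
$\delta \leq \gamma \delta + \rho K$. As $1 - \gamma \geq p_d$, we obtain
$\delta \leq \eps$ and $\gamma \delta + \rho K \leq \eps$.

Next, replace the marginal value of each point of $B^\circ$ in
(\ref{e:coupling}) by $s$. Because $\EE n(B^\circ) \leq \rho$,
\[
|A(z,\cfa) - \tilde A(z,\cfa)| \leq
\gamma \, \EE |D(z^+,X^\circ) - s(z^+)| + \rho \eps .
\]
If $g(m) \geq d$, then $\hat s(z^+) = g(m)$, and the expectation vanishes by
Lemmas~\ref{L:marginal} and \ref{L:rent}.

Finally, let $\delta'$ be the supremum of $|D(z,\xx) - s(z)|$ over the pairs with
$z$ isolated from $\xx$. If $z$ is isolated from $\cfa$, then $z^+$ is isolated
from $X^\circ$ unless a candidate falls in $b(x,2K) \setminus b(x,K)$. That event
has probability at most $3\rho$, so
$|A(z,\cfa) - G(z)| \leq \gamma \delta' + 4 \rho \eps$. By (\ref{e:sandwich}),
$\delta' \leq \gamma \delta' + 4 \rho \eps$. Hence $\delta' \leq \eps'$ and
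$\gamma \delta' + 4 \rho \eps \leq \eps'$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:sparse}:}
Throughout, $\rho$ is sufficiently small, and the constants implied by
$O(\cdot)$ and $\gtrsim$ depend only on the fixed data. They can be chosen
uniformly in $\alpha$ because $\gamma$ stays in the compact subinterval
$[\alpha_0(1 - p_d), 1 - p_d]$ of $(e^{-\lambda},1)$. Each candidate yields at
most $K$, and under clear felling it yields $\bar m$ on average. So
\[
\bar m \beta |W| \sum_{i \geq 1} \alpha^i \leq v^*(\emptyset) \leq
K \beta |W| \sum_{i \geq 1} \alpha^i .
\]
In view of (\ref{e:loss}), it suffices to estimate $\EE \ell_i / (\beta |W|)$,
where $\ell_i = \ell(X_i,Y_i)$ and $\ell_0 = 0$.

\medskip\noindent{\em Step 1: critical marks.}
Let $J = \{ m: 0 \leq \Delta(m) \leq \rho K \}$. It is the union of an interval
$J_0$ with left end point $0$ and an interval $J_1$ with right end point $d$. By
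concavity, $|\Delta'| \geq \Delta^\circ/(2K)$ on $J$ once
$\rho K \leq \Delta^\circ/2$, so both intervals have length $O(\rho)$. On $J_1$
we have $-1 \leq \Delta' < 0$, the density of $\nu$ is bounded away from zero,
and $g(m) \geq m/\gamma \geq d$. In particular,
\begin{equation}
\label{e:GJ}
G(x,m) = \Delta(m) - c(x), \qquad m \in J_1 .
\end{equation}
If $\Delta(m) > \rho K$, then $A$, $\tilde A$ and $G$ are all at least
$\Delta(m) - \rho K > 0$. If $\Delta(m) < 0$, they are all at most $\Delta(m)$.
The four rules in (a), (b) and (d) therefore agree with every optimal action on
all points whose mark is outside $J$.

\medskip\noindent{\em Step 2: counting points.}
Give each candidate its life history in advance. Let $\Xi_i$ be the pattern that
would be present at epoch $i$ if no point were ever suppressed or harvested. Its
locations have intensity at most $\beta/p_d$, and $X_i \subset \Xi_i$ under any
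policy. By Campbell's formula, (\ref{e:pair}), and the independence of cohorts,
marks and deaths,
\begin{align}
\EE \, \# \{ z \in X_i: m \in I_x \} &\leq \beta \int_W \tau(I_x) \, dx,
\label{e:count1} \\
\EE \, \# \{ z \in X_i \mbox{ crowded}: m \in I \} &\leq
\beta |W| \, \tau(I) \, 4 \Lambda \rho / p_d ,
\label{e:count2}
\end{align}
for Borel sets $I$ and measurable families $(I_x)$. On $[0,d]$, the inverse of
$g^{(n)}$ has derivative
\[
\frac{K^2 e^{\lambda n}}{(m + (K - m) e^{\lambda n})^2} \leq \frac{K^2}{(K - d)^2} .
\]
Hence, for intervals $I \subset [0,d]$, $\tau(I)$ is at most a constant times the
length of $I$. In particular $\tau(J) = O(\rho)$. Under the assumption of (d),
$\tau(J_0) \leq \nu(J_0)/p_d = O(\rho^2)$, because $g(m) \geq m$.

In the other direction, a candidate of epoch $i \geq 1$ at $x$ is born and
isolated if $b(x,2K)$ contains no other candidate of its cohort and no point of
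$\Xi_{i-1}$. The indicator of this event is at least one minus the number of
such points. Thus, for measurable $f \geq 0$ and any policy,
\begin{equation}
\label{e:count3}
\EE \sum_{z \in X_i \ {\rm isolated}} f(z) \geq
(1 - 4 \Lambda \rho - 4 \rho / p_d) \, \mu(f) \geq \tfrac12 \mu(f).
\end{equation}

\medskip\noindent{\em Step 3: upper bounds.}
Transform the action $\cfa$ of the rule into an optimal action $\cfa^*$ by
switching, one at a time, the points on which they differ. These points have
marks in $J$. An insertion changes $F$ by $A(z,\cfb)$ and a deletion by
$-A(z,\cfb)$, for some pattern $\cfb$ of other points of the state. These gains
add up to $\ell_i$.

For French thinning at level $d$, each gain is at most $\rho K$ by
(\ref{e:Abounds}). So (\ref{e:count1}) gives $\EE \ell_i = \beta |W| \, O(\rho^2)$.

For the rent rule, each switch goes against the sign of $G$ and hence gains at
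most $|A - G|$. By Lemma~\ref{L:approx}, this is at most $\eps$ for a crowded
point and $\eps'$ for an isolated one. By (\ref{e:count1}) and (\ref{e:count2}),
\[
\EE \ell_i \leq \beta |W| \, \tau(J) \{ 4 \Lambda \rho \eps / p_d + \eps' \}
= \beta |W| \, O(\rho^3).
\]

French thinning at level $\hat d(x)$ follows the sign of $\Delta(m) - \hat c(x)$
on $J_1$. By (\ref{e:G}) and (\ref{e:GJ}), this function differs from $G$ by at
most $\rho \eps \leq \eps'$. The previous estimate therefore applies to $J_1$,
with each gain increased by at most $\eps'$. Points with marks in $J_0$ are
retained, and deleting one gains at most $\rho K$. They contribute at most
$\beta |W| \tau(J_0) \rho K = \beta |W| \, O(\rho^3)$.

For the shared rent rule, $\tilde F(\cfa) \geq \tilde F(\cfa^*)$, so
\[
\ell_i \leq (F - \tilde F)(\cfa^*) - (F - \tilde F)(\cfa).
\]
Each switched point contributes at most $|A - \tilde A|$ to the right hand side.
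An isolated point with $|G| > \eps'$ is not switched, since $A$ and
$\tilde A = G$ then have the same strict sign for every $\cfb$. By (\ref{e:GJ})
and Step~1, $\{ m \in J_1: |G(x,m)| \leq \eps' \}$ is an interval of length
$O(\rho^2)$. Lemma~\ref{L:approx} and Step~2 give the following bounds for the
remaining points.
\begin{center}
\begin{tabular}{lcc}
type of point & $|A - \tilde A|$ & mean number divided by $\beta |W|$ \\ \hline
crowded, $m \in J_0$ & $\eps$ & $O(\rho^3)$ \\
isolated, $m \in J_0$ & $\eps'$ & $O(\rho^2)$ \\
crowded, $m \in J_1$ & $\eps'$ & $O(\rho^2)$ \\
isolated, $m \in J_1$, $|G| \leq \eps'$ & $\eps'$ & $O(\rho^2)$
\end{tabular}
\end{center}
Thus $\EE \ell_i = \beta |W| \, O(\rho^4)$, and all upper bounds are proved.

\medskip\noindent{\em Step 4: the lower bound in (a).}
The interval $I = \{ m \in J_1: 0 < \Delta(m) \leq \alpha \rho \bar m / 2 \}$ has
$\nu(I) \gtrsim \rho$. French thinning at level $d$ retains the isolated points
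in $W_\ominus \times I$. By (\ref{e:Ghat}) and (\ref{e:Abounds}), deleting them
gains at least $\alpha \rho \bar m / 2$ each. By (\ref{e:count3}),
$\EE \ell_i \gtrsim \beta |W_\ominus| \rho^2$ for $i \geq 1$.

\medskip\noindent{\em Step 5: proof of (c).}
We exhibit points that ought to be removed when isolated but retained when they
have a young neighbour. Put $\theta = \alpha \bar m / 64$. For
$x \in W_\ominus$, we have $64 \theta \rho \leq c(x) \leq \rho K$. By
(\ref{e:GJ}), the interval
\[
I_x = \{ m \in J_1: -2 \theta \rho \leq G(x,m) \leq -\theta \rho \}
\]
has length at least $\theta \rho$, so $\nu(I_x) \gtrsim \rho$. Call $(x,m)$ a
test point if $x \in W_\ominus$ and $m \in I_x$. If a test point $z$ is isolated
from $\cfb$, then $A(z,\cfb) \leq -\theta \rho + \eps' \leq -\theta \rho / 2$. If
instead $\cfb$ has a point in $b(x,3K/2)$, then $b(x,K) \cap U(\cfb)$ contains a
disc of radius $K/4$. In that case
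$\tilde A(z,\cfb) \geq G(z) + \alpha \rho \bar m / 16 \geq 2 \theta \rho$, and
$A(z,\cfb) \geq \theta \rho / 2$ by Lemma~\ref{L:approx}.

Let $M_0 = g^{-1}([d/3, 2d/3])$ and $M = M_0 \cup g(M_0)$, and call a point young
if its mark lies in $M$. Then $\nu(M_0) \gtrsim 1$ and
$\eta = \min_M \Delta \gtrsim 1$. For small $\rho$, $M$ is disjoint from $J$, and
young points have $A \geq \eta/2$ by (\ref{e:Abounds}). At epoch $i$, let
\begin{itemize}
\item $N_i^0$ be the number of young points that are removed;
\item $N_i^1$ be the number of isolated test points that are retained;
\item $N_i^2$ be the number of test points that are removed although $X_i$ has a
young point within distance $3K/2$ of them.
\end{itemize}
Switching these three disjoint groups, in this order, shows that
\begin{equation}
\label{e:three}
\ell_i \geq \frac{\eta}{2} N_i^0 + \frac{\theta \rho}{2} (N_i^1 + N_i^2).
\end{equation}

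Fix $i \geq 2$ and $x \in W_\ominus$. Let $V_x$ be the event that $Y_{i-1}$ has
no point in $b(x,K)$ but has a point in $b(x,3K/2)$ that survives and is young at
epoch $i$. It is independent of the cohort of epoch $i$. To bound its
probability, consider two independent events that do not involve the policy:
\begin{itemize}
\item $\Xi_{i-2}$ has no point in $b(x,5K/2)$;
\item the cohort of epoch $i - 1$ has exactly one point in $b(x,3K/2)$, and this
point lies outside $b(x,K)$, has its mark in $M_0$ and survives its first epoch
if retained.
\end{itemize}
The first has probability at least $1 - 25\rho/(4 p_d)$. If $N$ and $N'$ count
the points of that cohort in $b(x,3K/2)$ and in $b(x,3K/2) \setminus b(x,K)$,
then $\1\{ N = N' = 1 \} \geq N' - N(N-1)$. So the second has probability at least
\[
\{ 5\rho/4 - \Lambda (9\rho/4)^2 \} \, \nu(M_0) (1 - p_d) \gtrsim \rho .
\]
When both events occur, the point in question is born, and $V_x$ occurs unless
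that point is removed at epoch $i - 1$. Hence $\PP(V_x) \geq C_3 \rho - e(x)$ for
a constant $C_3 > 0$, where $e(x)$ is the mean number of young points in
$b(x,3K/2)$ that are removed at epoch $i - 1$. By Fubini's theorem,
$\beta \int e(x) dx \leq \frac94 \rho \, \EE N_{i-1}^0$.

Now use that the policy is pointwise. Apply (\ref{e:count3}) to $N_i^1$, and
Campbell's formula to the newborn points counted by $N_i^2$. If
$C_3 \rho \leq 1/2$, this gives
\begin{align*}
\EE (N_i^1 + N_i^2) &\geq \beta \int_{W_\ominus} \int_{I_x}
\left\{ \tfrac12 q_i(x,m) + (1 - q_i(x,m)) \PP(V_x) \right\} d\nu(m) \, dx \\
&\geq C_3 \rho \beta \int_{W_\ominus} \nu(I_x) \, dx
- \tfrac94 \rho \, \EE N_{i-1}^0 .
\end{align*}
Combine this with (\ref{e:three}) at epochs $i$ and $i - 1$. As soon as
$9 \theta \rho^2 / 8 \leq \eta / 2$, the terms in $N_{i-1}^0$ have a non-negative
sum, and
\[
\EE \ell_{i-1} + \EE \ell_i \gtrsim \beta |W_\ominus| \rho^3, \qquad i \geq 2 .
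\]
Multiply by $\alpha^i$ and sum over $i \geq 2$. By (\ref{e:loss}), the left hand
side sums to at most $2 (v^*(\emptyset) - v^\phi(\emptyset))$. Since
$\alpha \geq \alpha_0$, we conclude that $L(\phi) \gtrsim \omega \rho^3$.
\hfill $\square$

\section{Conclusion}

The optimality of French thinning for Poisson births is a special case of a
result on inhibited births, in which each point pays a rent and the only error
comes from rent that is charged more than once. Under a hard core, the rent rule
is always within a factor five of the optimum. For sparse births, under the
assumptions of Theorem~\ref{t:sparse}, its relative loss has the smallest order
that a pointwise policy can achieve. When very small marks are rare, the same
order is reached by lowering the French threshold to (\ref{e:level}), and
sharing the rent between neighbours gains at least one further order.

Several questions remain. We do not know the best constant factor that a
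pointwise policy other than the rent rule can guarantee, nor whether explicit
local rules attain every order in $\rho$. Our hardness proof uses an irregular
window and says nothing about squares. Lastly, the points in our models compete
only through births. Competition that slows down growth is not covered by
Lemma~\ref{L:marginal} and would need a new estimate of the marginal value.

\end{document}
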